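\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Ks}[1]{\mbox{$\mathbf{K{*}#1}$}}
\begin{document}

\title{Belief revision methods that are\\ both static and dynamic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund and Lehmann distinguished static revision, in which one two-place AGM
operation is used at every step, from dynamic revision, in which each input
transforms the agent's rational relation. They suggested that the two are
incompatible. The question is answered for dynamic methods that receive
consistent inputs and are neutral, i.e., commute with the automorphisms of
the propositional language. On rankings with finitely many levels, each
defined by a formula, some of these methods are static. If the language is
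infinite, they correspond bijectively to the choices, for every odd $k$, of a
group law with a prescribed identity and of a permutation on $k$ symbols.
Each of the Darwiche--Pearl postulates (C1), (C3) and (C4) then forces the
groups to be cyclic. On the class of all rational, consistency-preserving
relations of an infinite language, no neutral method is static.
\end{abstract}

\section{Introduction}
\subsection{Static and dynamic revision}
The postulates of Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM} describe
one step of belief revision. Freund and Lehmann~\cite[section 5.1]{FL}
contrast two ways of taking many steps.
\begin{itemize}
\item A \emph{static} agent owns an operation $*$ that can revise every
theory, and applies it again and again. Its next beliefs depend only on its
present beliefs and on the input.
\item A \emph{dynamic} agent knows only how to revise its present theory.
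This knowledge is a rational relation or, in semantic terms, a plausibility
ordering. A general method, called a \emph{transmutation} after
Williams~\cite{Wi}, produces a new relation from the old one and the input.
\end{itemize}
They observe that a transmutation need not yield a static operation, and that
the static operations they propose yield no transmutation. On these grounds
they suggest that the viewpoints are incompatible.

These observations leave a question open. Is there a transmutation under
which every agent, whatever its initial relation, behaves statically? Such a
method must meet two demands that pull in opposite directions. It must lose
no information, since an agent that comes back to its old beliefs must
recover its old relation. It must also accumulate none, since that relation
may bear no trace of the intervening inputs. Its only storage is the current
relation.

\subsection{Relations and transmutations}
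We work in a classical propositional language with at least two variables,
and call it finite or infinite according to its set of variables. Let $W$ be
the space of worlds, with the product topology. Formulas and theories are
identified with their sets of models. A consistent formula is thus a nonempty
clopen set, called a \emph{proposition}, and a consistent theory is a
nonempty closed set. The \emph{automorphisms} of the language, i.e., of its
Boolean algebra of formulas, are the homeomorphisms of $W$. In a finite
language they are all the permutations of $W$. In an infinite language every
proposition splits into two propositions and is homeomorphic to $W$, whose
homeomorphisms act transitively on it.

A rational, consistency-preserving relation~\cite{LM}, or simply a
\emph{relation}, will be written as the map $r$ that sends a proposition
$\varphi$ to the theory of its plausible consequences. The relations are the
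maps for which $r(\varphi)$ is a nonempty closed subset of $\varphi$ and
\begin{equation}\label{eq:rat}
r(\varphi)\cap\psi\neq\emptyset \quad\text{implies}\quad
r(\varphi\cap\psi)=r(\varphi)\cap\psi .
\end{equation}
The \emph{belief set} of $r$ is $b(r)=r(W)$. The relations with belief set
$K$ are exactly the maps $\varphi\mapsto K*\varphi$ allowed by the AGM
postulates \Ks{1}--\Ks{8} (see~\cite{FL}).

A total preorder on $W$ \emph{defines} $r$ if $r(\varphi)$ is always the set
of lowest worlds of $\varphi$. A \emph{ranking} is a finite ordered partition
$(L_0,\dots,L_{m-1})$ of $W$ into propositions, its \emph{levels}, listed
from the lowest. We identify it with the relation it defines. In a finite
language every relation is a ranking.

A \emph{domain} is a class of relations closed under automorphisms, which act
by $(gr)(g\varphi)=g(r(\varphi))$. A \emph{transmutation} on a domain assigns
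to each member $r$ and each proposition $\varphi$ a member $r\circ\varphi$
such that
\[ b(r\circ\varphi)=r(\varphi). \]
It is \emph{neutral} if $g(r\circ\varphi)=(gr)\circ(g\varphi)$ for every
automorphism $g$. Neutrality says that the method uses only the logical
structure of $r$ and $\varphi$. The transmutation is \emph{static} if, for
every $r$ in the domain, there is a two-place revision $*$ satisfying
\Ks{1}--\Ks{8} such that
\[ b(r\circ\varphi_1\circ\dots\circ\varphi_n)
   =b(r)*\varphi_1*\dots*\varphi_n \]
for all sequences of propositions. Both operations associate to the left, and
$*$ may depend on $r$.

\subsection{An example and the main results}\label{sec:example}
Here is a neutral static transmutation on rankings. If the ranking has an odd
number of levels, call them blocks and place them in order around a circle.
If it has an even number, first merge the two lowest levels into one block.
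The new belief set $C=r(\varphi)$, computed from the original ranking, lies
in some block $B$. The new ranking consists of $C$, then $B\setminus C$ if
this is nonempty, then the other blocks in their order around the circle
from $B$. For instance, if $C\subsetneq B_1$,
\[
(B_0,B_1,B_2)\circ C=(C,\,B_1\setminus C,\,B_2,\,B_0),
\]
and a further revision by $B_0$ restores $(B_0,B_1,B_2)$. The parity of the
number of levels records whether a block is currently split.

The use of parity and of a rotation may look like a trick. We shall show that
little else is possible.
\begin{itemize}
\item In every language, a neutral static transmutation on rankings works
with an odd number of fixed blocks (Theorem~\ref{th:parity}).
\item In an infinite language, the only freedom is to replace, for each odd
$k$, the rotations of $k$ blocks by another group law on them, and to choose
how a split ranking is laid out (Theorem~\ref{th:rep}). Each of the
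postulates (C1), (C3) and (C4) of Darwiche and Pearl brings back the
rotations (Theorem~\ref{th:DP}).
\item On the domain of all relations of an infinite language there is no
neutral static transmutation (Theorem~\ref{th:no}). The obstruction is
arithmetical: a certain set of $76$ relations would have a number of elements
divisible by three.
\end{itemize}

\subsection{Plan of this paper}
Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:return}
introduces a postulate that all static transmutations satisfy, and derives
from it and from neutrality the existence of the blocks.
Section~\ref{sec:rep} proves the representation by finite groups and compares
it with known postulates. Section~\ref{sec:all} proves the impossibility
result, and section~\ref{sec:closing} concludes.

\section{Methods previously proposed}\label{sec:prev}
\subsection{Static methods}
Freund and Lehmann~\cite{FL} obtain a two-place revision from one fixed
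rational relation, and characterize such revisions by their postulate \Ks{9}.
Areces and Becher~\cite{AB} study iterable AGM functions in a similar spirit.
Lehmann, Magidor and Schlechta~\cite{LMS} use a fixed distance between
worlds. All these constructions rely on a structure that is kept in addition
to the current relation. Friedman and Halpern~\cite{FH} and Rott~\cite{Ro}
discuss the merits of two-place revision against those of richer belief
states.

\subsection{Dynamic methods}
The best known transmutations are natural~\cite{Bo},
lexicographic~\cite{Na} and restrained~\cite{BM} revision. They are neutral,
but not static: each of them takes $(A,B,C)$ to $(A,C,B)$ when the agent
learns $C$ and then $A$. Lack of reversibility was among the reasons for
which Spohn~\cite{Sp} passed from orderings to numerical ranks. Booth and
Chandler~\cite{BC} argue on other grounds that the current relation and the
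input should not determine the next relation.

Symmetry requirements on revision were studied by Glaister~\cite{Gl}. The
closest classification theorem is due to Chandler and Booth~\cite{CB}. In a
finite language, they characterize the three methods above by the postulates
(C1)--(C4) of Darwiche and Pearl~\cite{DP}, two independence conditions, and
neutrality under the permutations that preserve the input. We borrow their
term. Schwind, Konieczny and Pino P\'erez~\cite{SKP} show that very few
transmutations satisfy a many-step strengthening of the same postulates. Our
classification assumes none of these postulates and no independence
condition. We know of no earlier description of the transmutations that are
static.

\section{The return postulate}\label{sec:return}
\subsection{The postulate}
Say that $s$ is \emph{reachable} from $r$ if
$s=r\circ\varphi_1\circ\dots\circ\varphi_n$ for some $n\geq0$.

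\begin{proposition}\label{pr:static}
A transmutation is static iff, for every $r$, distinct relations reachable
from $r$ have distinct belief sets.
\end{proposition}
\begin{proof}
If $*$ is as in the definition and $s$ is reachable from $r$, then
$s(\varphi)=b(s\circ\varphi)=b(s)*\varphi$, so $b(s)$ determines $s$.
Conversely, put $b(s)*\varphi=s(\varphi)$ for each $s$ reachable from $r$.
Revise the remaining theories by any AGM revision, and let revision by a
contradiction give the inconsistent theory. Each AGM postulate concerns a
single first argument, so $*$ satisfies them all.
\end{proof}

Every static transmutation therefore satisfies the following postulate.
\begin{quote}
\textbf{(Ret)}\quad If $s$ is reachable from $r$ and $b(s)=b(r)$, then $s=r$.
\end{quote}
Its one-step case is Lehmann's postulate I4~\cite{Le}, by which learning what
one already believes changes nothing. We shall assume only (Ret) and
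neutrality. Without neutrality, static transmutations can be had by mere
coding.

\begin{proposition}\label{pr:coding}
In a countably infinite language there is a static transmutation on the
domain of all relations.
\end{proposition}
\begin{proof}
Let $K\neq W$ be a nonempty closed set. For each $x\notin K$, the preorder
with levels $K$, $\{x\}$ and the rest defines a different relation. Hence
exactly continuum many relations have belief set $K$. Index them bijectively
as $r_{K,t}$, $t\in\mathbb{R}$, and write $r_{W,0}$ for the only relation
with belief set $W$. Put $r_{K,t}\circ\varphi=r_{K',t}$, where
$K'=r_{K,t}(\varphi)$. This is defined, since $K'=W$ only if $K=W$. The
index $t$ never changes, so Proposition~\ref{pr:static} applies.
\end{proof}

\subsection{First consequences: every step can be undone}
For the rest of section~\ref{sec:return}, $\circ$ is neutral and satisfies
(Ret). The same analysis serves for the positive and the negative results, so
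we treat two settings together.
\begin{itemize}
\item In the \emph{plain} setting the language is arbitrary, the domain is
that of rankings, and $E=\emptyset$.
\item In the \emph{marked} setting the language is infinite, the domain is
arbitrary, and $E=\{p,q\}$ is a fixed pair of distinct worlds.
\end{itemize}
An \emph{input} is a proposition disjoint from $E$. A \emph{partition} is a
finite partition of $W$ into propositions, its \emph{cells}. In the marked
setting we require that one cell, the \emph{outer} cell, contain $E$. All
other cells, and all cells in the plain setting, are \emph{inner}. A
\emph{piece} of a partition $P$ is an input, different from $W$, that lies
within a cell. For an input $\varphi$, let $P\vee\varphi$ be the partition
obtained by cutting the cells of $P$ along $\varphi$.

Let $H$ be the group of automorphisms that are the identity on some
neighborhood of $E$. In the plain setting it contains all automorphisms. Let
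$H_P$ be the subgroup that maps each cell of $P$ onto itself. For each cell
$B$, this subgroup is transitive on $B\setminus E$.

We single out some members $r$ of the domain, called \emph{states}, each with
a partition $P(r)$. In the plain setting, a state is a ranking with at least
two levels, and $P(r)$ is its set of levels. In the marked setting, a state
with partition $P(r)$ and outer cell $O$ is defined by a total preorder such
that:
\begin{enumerate}
\item each inner cell, and $O\setminus E$, lies within a level, and no two of
these sets share a level;
\item $p$ and $q$ lie in different levels, both strictly below
$O\setminus E$;
\item the lowest level is an inner cell.
\end{enumerate}
Thus $p$ or $q$ may share a level with an inner cell other than the lowest.
The initial segments of such a preorder are closed, so it does define a
relation. The relation determines the preorder, and hence $P(r)$: we have
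$x\leq y$ iff $x\in r(\varphi)$ for all sufficiently small clopen
neighborhoods $\varphi$ of $\{x,y\}$.

In both settings the stabilizer of a state $r$ in $H$ is $H_{P(r)}$. For
every input $\varphi$, the set $r(\varphi)$ is a piece of $P(r)$, and
$r(C)=C$ for every piece $C$ of $P(r)$.

Our first remark is that a neutral method cannot invent distinctions.

\begin{proposition}\label{pr:inv}
Let $r$ be a state, $\varphi$ an input, $s=r\circ\varphi$ and
$Q=P(r)\vee\varphi$. Then $s$ is defined by a total preorder in which each
set $B\setminus E$, $B\in Q$, lies within a level. In the marked setting,
neither $p$ nor $q$ lies above $O\setminus E$, where $O$ is the outer cell of
$Q$. In particular, $s(C)=C$ for every piece $C$ of $Q$.
\end{proposition}
\begin{proof}
The group $H_Q$ fixes $r$ and $\varphi$, and so it fixes $s$. In the plain
setting it therefore preserves each level of $s$, and the claim follows from
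its transitivity on each cell.

In the marked setting, put $\alpha\preceq\beta$ iff $s(\alpha\cup\beta)$
meets $\alpha$. It is a standard consequence of~(\ref{eq:rat}) that this is a
total preorder on propositions, and that the rank of $\alpha\cup\beta$ in it
is the lesser of the ranks of $\alpha$ and $\beta$.

Two disjoint pieces in the same cell of $Q$ are exchanged by an element of
$H_Q$, and so have equal rank. By splitting, a piece has the rank of each of
its subpieces. Any two pieces contain disjoint subpieces, so all pieces in a
cell $B$ have the same rank. Give this rank to the worlds of $B\setminus E$.

Next, let $\alpha'\subseteq\alpha\subseteq O$ be propositions that contain
$p$ but not $q$. The set $\alpha\setminus\alpha'$ is empty or a piece, and
$\alpha'$ contains a piece. Hence $\alpha$ and $\alpha'$ have the same rank,
which is at most that of $O\setminus E$. By taking intersections, all such
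propositions have the same rank. Give it to $p$, and treat $q$ likewise.

Every proposition is a finite union of propositions of the kinds considered,
so its rank is the least rank of its worlds. Since $s(\beta)$ is closed, a
world $x\in\beta$ belongs to $s(\beta)$ iff all its small clopen
neighborhoods meet $s(\beta)$, that is, iff $x$ has the rank of $\beta$.
\end{proof}

\begin{proposition}\label{pr:back}
If $r$ is a state and $\varphi$ an input, then $s=r\circ\varphi$ is a state,
and $r$ is reachable from $s$ by two inputs.
\end{proposition}
\begin{proof}
Let $L=b(r)$ and $Q=P(r)\vee\varphi$. Choose a piece $D$ of $Q$ disjoint from
$L$, and put $t=r\circ D$, so that $b(t)=D$. Since $L$ is a piece of
$P(r)\vee D$, Proposition~\ref{pr:inv} gives $b(t\circ L)=L$. By (Ret),
$t\circ L=r$. Hence $s\circ D=t\circ L\circ\varphi\circ D$ is reachable from
$t$. Its belief set is $D$, again by Proposition~\ref{pr:inv}. So
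$s\circ D=t$ by (Ret), and
\[ r=s\circ D\circ L. \]
The set $b(s)=r(\varphi)$ is a piece of $P(r)$. In the plain setting this
shows that $s$ is a state.

In the marked setting, let $O$ be the outer cell of $Q$. The proposition
$O\setminus D$ contains $E$ and is disjoint from $D$ and $L$. If $p$ and $q$
share a level of $s$, take an automorphism $h$ supported in $O\setminus D$
that exchanges them. If they do not, but one of them shares a level with
$O\setminus E$, take an $h$ supported in $O\setminus D$ that moves this one
and fixes the other. In either case $h$ fixes $s$, $D$ and $L$, so by
neutrality it fixes $r$. This contradicts condition~2 for $r$. Hence $s$
satisfies condition~2. Condition~1 is obtained by merging those cells $B$ of
$Q$ whose sets $B\setminus E$ share a level. Condition~3 holds because $b(s)$
is disjoint from $E$.
\end{proof}

Reachability by inputs is thus an equivalence relation on states. Its classes
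will be called \emph{families}. By (Ret), distinct members of a family have
distinct belief sets. By neutrality, $H$ permutes the families.

\subsection{The frame of a family}
The next fact is a standard tool in the study of automorphism groups of
Boolean algebras; compare Truss~\cite{Tr}. We prove the version we need.

\begin{proposition}\label{pr:gen}
If $P$ is the finest common coarsening of partitions $P_1,\dots,P_n$, then
the groups $H_{P_i}$ generate $H_P$.
\end{proposition}
\begin{proof}
For a proposition $A$, let $S(A)$ be the group of automorphisms that are the
identity outside $A$. We first show that, if $A\cap B\neq\emptyset$, the
group $\Gamma$ generated by $S(A)$ and $S(B)$ is $S(A\cup B)$. In a finite
language, $\Gamma$ contains all transpositions of $A\cup B$. Suppose the
language is infinite and neither of $A$, $B$ contains the other.

Let $N\subseteq A\cup B$ be a proposition. Applying an element of $S(A)$ if
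necessary, we can make it meet $B$. Applying then an element of $S(B)$, we
can make it contain $B\setminus A$. Hence any element of $S(A\cup B)$ that is
the identity on such an $N$ is conjugate under $\Gamma$ to an element of
$S(A)$, and lies in $\Gamma$. Now let $g\neq1$ be in $S(A\cup B)$. Choose a
proposition $N\subseteq A\cup B$ with $N\cap gN=\emptyset$ and
$N\cup gN\neq A\cup B$. Let $j$ be $g$ on $N$, $g^{-1}$ on $gN$ and the
identity elsewhere. Both $j$ and $jg$ are the identity on a proposition
within $A\cup B$, so $g\in\Gamma$.

Finally, let $g\in H_P$. In the plain setting put $Z=\emptyset$. In the
marked setting let $Z$ be a clopen neighborhood of $E$ on which $g$ is the
identity, strictly contained in the intersection of the outer cells of the
$P_i$. For a cell $X$ of $P$, consider the sets $B\setminus Z$, where
$B\subseteq X$ is a cell of some $P_i$. They cover $X\setminus Z$, their
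intersection graph is connected, and $S(B\setminus Z)\subseteq H_{P_i}$. So
the $H_{P_i}$ generate a group that contains each $S(X\setminus Z)$, and
therefore contains $g$.
\end{proof}

\begin{theorem}\label{th:frame}
In either setting, every family $\cF$ has a unique partition $P$, its
\emph{frame}, such that the belief sets of the members of $\cF$ are exactly
the pieces of $P$. Moreover:
\begin{enumerate}
\item[(a)] the member with belief set $C$ has partition $P\vee C$;
\item[(b)] every element of $H_P$ maps $\cF$ onto itself;
\item[(c)] if $g\in H$ maps $\cF$ onto itself and maps some cell of $P$ onto
itself, then $g\in H_P$.
\end{enumerate}
\end{theorem}

The agent thus keeps forever the distinctions drawn by the frame. The only
further cut it can hold is the boundary of its current belief set.

\begin{proof}
Let $P$ be the finest common coarsening of the $P(s)$, $s\in\cF$. Finitely
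many of them suffice, since a partition has finitely many coarsenings. Each
$H_{P(s)}$ fixes $s$ and hence $\cF$. So (b) follows from
Proposition~\ref{pr:gen}.

Let $s\in\cF$ and $C=b(s)$. As $C$ is an inner cell of $P(s)$ other than $W$,
it is a piece of $P$, and $P(s)$ refines $P\vee C$. The group $H_{P\vee C}$
fixes $\cF$ and $C$. It therefore fixes $s$, the only member with belief set
$C$. By its transitivity on the sets $B\setminus E$, $B\in P\vee C$, the
partition $P\vee C$ refines $P(s)$. This proves (a).

Let $C$ be any piece of $P$. Take $s\in\cF$ and a piece $D$ of $P(s)$
disjoint from $C$. The state $s\circ D$ has partition $P\vee D$, of which $C$
is a piece. So $s\circ D\circ C$ has belief set $C$. The frame is unique
because two worlds outside $E$ share a cell iff some piece contains both.

For (c), suppose $gB=B$. Let $h\in H_P$ agree with $g$ on $B$ and be the
identity elsewhere, and take a piece $C\subseteq B$. Then $h^{-1}g$ fixes
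$\cF$ and $C$, and so fixes the member with belief set $C$. Hence
$h^{-1}g\in H_{P\vee C}\subseteq H_P$.
\end{proof}

Let $N(P)$ be the number of families with frame $P$. It is finite by (a), and
$N(gP)=N(P)$ for $g\in H$.

\begin{corollary}\label{co:count}
Let $Q$ be a partition with at least two cells and $C$ an inner cell. For
each other cell $D$, let $Q_D$ be obtained by merging $C$ with $D$. The
number of states with partition $Q$ and belief set $C$ is
\begin{equation}\label{eq:count}
N(Q)+\sum_{D\in Q,\ D\neq C}N(Q_D).
\end{equation}
\end{corollary}
\begin{proof}
A family with frame $P$ contains one such state if $C$ is a piece of $P$ and
$P\vee C=Q$, and contains none otherwise. The partitions $P$ with this
property are $Q$ and the $Q_D$.
\end{proof}

\section{Representation of transmutations by finite groups}\label{sec:rep}
Throughout this section we are in the plain setting.

\subsection{Parity}
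\begin{theorem}\label{th:parity}
Let $\circ$ be a neutral transmutation on rankings that satisfies {\rm(Ret)},
in a finite or infinite language. There is an $\varepsilon\in\{0,1\}$, the
\emph{parity} of $\circ$, such that a partition with $k$ cells is the frame
of exactly $(k-1)!$ families if $k\equiv\varepsilon\pmod2$, and of none
otherwise. The transmutation is static iff $\varepsilon=1$.
\end{theorem}
\begin{proof}
If $Q$ has $m\geq2$ cells, the number~(\ref{eq:count}) is $(m-1)!$. Taking
$m=2$ shows that $\varepsilon=N(\{W\})$ is $0$ or $1$. If all partitions with
$m-1$ cells have $N=0$, then $N(Q)=(m-1)!$. If they all have $N=(m-2)!$, then
$N(Q)=0$. The first claim follows by induction.

The condition of Proposition~\ref{pr:static} holds at every state, so only
the flat ranking $(W)$ remains. We have $(W)\circ W=(W)$. For
$\varphi\neq W$, neutrality forces
$(W)\circ\varphi=(\varphi,W\setminus\varphi)$, as in
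Proposition~\ref{pr:inv}. If $\varepsilon=1$, these two-level rankings form
the one family with frame $\{W\}$, and the condition holds at $(W)$. If
$\varepsilon=0$, take propositions $C\subsetneq\varphi\subsetneq W$. The
frame of $(\varphi,W\setminus\varphi)$ is its own partition, so
$(W)\circ\varphi\circ C$ has three levels. But $(W)\circ C$ has two levels
and the same belief set.
\end{proof}

For example, in a finite language no neutral static transmutation preserves
linear orders. A linear ranking has an even number of levels, so its frame
joins the believed world to a second one. Revision by any third world leaves
these two tied.

\subsection{Representation result}
A \emph{scheme} consists of a parity $\varepsilon\in\{0,1\}$ and, for every
$k\geq1$ with $k\equiv\varepsilon\pmod2$, of
\begin{itemize}
\item a group law $(i,j)\mapsto i\cdot j$ on $\{0,\dots,k-1\}$ with identity
$0$, and
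\item a permutation $\pi=\pi_k$ of $\{0,\dots,k-1\}$, which we view as the
list $\pi(0),\dots,\pi(k-1)$.
\end{itemize}
Given a scheme, an ordered partition $\bB=(B_0,\dots,B_{k-1})$ with
$k\equiv\varepsilon$, and a piece $C\subseteq B_i$, define a ranking by
\[
[\bB,C]=\begin{cases}
(B_{i\cdot0},\,B_{i\cdot1},\dots,B_{i\cdot(k-1)}) & \text{if } C=B_i,\\[2pt]
(C,\,B_{i\cdot\pi(0)}\setminus C,\dots,B_{i\cdot\pi(k-1)}\setminus C)
 & \text{if } C\neq B_i.
\end{cases}
\]

\begin{theorem}\label{th:rep}
In every language, a scheme defines a transmutation on rankings by
\begin{equation}\label{eq:def}
r\circ\varphi=[\bB,r(\varphi)]\qquad\text{whenever } r=[\bB,C],
\end{equation}
together with $(W)\circ W=(W)$ and
$(W)\circ\varphi=(\varphi,W\setminus\varphi)$ for $\varphi\neq W$. This
transmutation is neutral, satisfies {\rm(Ret)}, and is static iff the scheme
is odd.

If the language is infinite, this construction is a bijection from schemes
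onto the neutral transmutations on rankings that satisfy {\rm(Ret)}. It
therefore maps the odd schemes bijectively onto the neutral static
transmutations on rankings.
\end{theorem}

The example of section~\ref{sec:example} is the odd scheme in which each law
is addition modulo $k$ and each $\pi_k$ is the identity.

\begin{proof}
Replacing $\bB$ by a translate $(B_{a\cdot0},\dots,B_{a\cdot(k-1)})$ changes
none of the rankings $[\bB,C]$, by associativity. Exactly one translate has a
given piece in its first cell. To see that~(\ref{eq:def}) is well defined, it
is thus enough to show that a ranking $r=(L_0,\dots,L_{m-1})$ with $m\geq2$
equals $[\bB,C]$ for exactly one pair with $C\subseteq B_0$.

Necessarily $C=L_0$. If $m\equiv\varepsilon$, the unique solution is $\bB=r$.
Otherwise $k=m-1$, and the unique solution has $B_{\pi(j)}=L_{j+1}$ when
$\pi(j)\neq0$, and $B_0=L_0\cup L_{j+1}$ when $\pi(j)=0$.

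Neutrality follows from $g[\bB,C]=[g\bB,gC]$. For fixed $\bB$, the rankings
$[\bB,C]$ have distinct belief sets and form a set closed under revision.
Also, $(W)$ is the only ranking with belief set $W$. So (Ret) holds. The
ranking $[\bB,C']$ is reached from $[\bB,C]$ by revising first by a
proposition that lies within a level and is disjoint from $C'$, and then by
$C'$. Hence the $[\bB,C]$ form a family, with frame
$\{B_0,\dots,B_{k-1}\}$. The parity of $\circ$ is therefore $\varepsilon$,
and Theorem~\ref{th:parity} gives the claim about being static.

Suppose now that the language is infinite. The scheme can be recovered from
$\circ$: the rankings $\bB\circ B_i$ display the group law, and $\bB\circ C$,
for a proposition $C\subsetneq B_0$, displays $\pi$.

It remains to prove surjectivity. Let $\circ$ be neutral and satisfy (Ret),
and let $\varepsilon$ be its parity. If $\varepsilon=1$, the family with
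frame $\{W\}$ has the required form, with $k=1$. Fix $k\geq2$ with
$k\equiv\varepsilon$, and a ranking $\bB$ with $k$ levels. Let $\cF$ be its
family and $P$ the frame. By Theorem~\ref{th:frame}(a), $P$ has $k$ or $k-1$
cells. By Theorem~\ref{th:parity} it has $k$, and these are the $B_i$.

Let $G$ be the group of automorphisms that map $\cF$ onto itself. It permutes
the cells of $P$, with kernel $H_P$. The member of $\cF$ with belief set
$B_i$ has $k$ levels. Since any two propositions are homeomorphic, it equals
$g_i\bB$ for some automorphism $g_i$, and then $g_i\in G$ and $g_iB_0=B_i$.
So $G/H_P$ acts transitively on the cells. By Theorem~\ref{th:frame}(c) it
acts freely. Its elements are therefore the $k$ cosets of the $g_i$.

Define $i\cdot j$ by $g_iB_j=B_{i\cdot j}$. Since $g_ig_jB_0=B_{i\cdot j}$,
this is the multiplication of $G/H_P$, with identity $0$. The member with
belief set $B_i$ is $g_i\bB=[\bB,B_i]$.

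Fix a proposition $C\subsetneq B_0$. By Theorem~\ref{th:frame}(a), the member
with belief set $C$ is
$(C,B_{\pi(0)}\setminus C,\dots,B_{\pi(k-1)}\setminus C)$ for some
permutation $\pi$. Any proposition $C'\subsetneq B_i$ equals $hg_iC$ for some
$h\in H_P$. Applying $hg_i\in G$, we find that the member with belief set
$C'$ is $[\bB,C']$.

Every ordered partition with $k$ cells is an image $g\bB$. By neutrality, its
family is given by the same law and the same $\pi$. We have obtained a scheme
whose families are those of $\circ$. The families determine the
transmutation, since $r\circ\varphi$ is the member of the family of $r$ with
belief set $r(\varphi)$, and the revisions of $(W)$ are forced.
\end{proof}

\subsection{The Darwiche and Pearl postulates}
Freund and Lehmann showed that (C2) contradicts the AGM postulates for
two-place revisions, while their \Ks{9} implies the other three postulates of
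Darwiche and Pearl. For transmutations these three read as follows.
\begin{itemize}
\item[(C1)] If $\varphi\subseteq\psi$, then
$(r\circ\psi)(\varphi)=r(\varphi)$.
\item[(C3)] If $r(\varphi)\subseteq\psi$, then
$(r\circ\psi)(\varphi)\subseteq\psi$.
\item[(C4)] If $r(\varphi)$ meets $\psi$, then $(r\circ\psi)(\varphi)$ meets
$\psi$.
\end{itemize}

\begin{theorem}\label{th:DP}
For the transmutation defined by a scheme in an infinite language, each of
{\rm(C1)}, {\rm(C3)} and {\rm(C4)} is equivalent to the following condition:
for every $k\equiv\varepsilon$, the law is addition modulo $k$, and $\pi_k$
is one of the lists $0,1,\dots,k-1$ and $1,\dots,k-1,0$.
\end{theorem}
\begin{proof}
Let $r=(L_0,\dots,L_{m-1})$ and $D=r(\psi)\subseteq L_i$. The ranking
$r\circ\psi$ depends on $\psi$ only through $D$. The levels $L_j$, $j>i$, lie
in distinct cells of the frame and are disjoint from $D$. They therefore lie
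within distinct levels of $r\circ\psi$. Let $(\dagger)$ be the condition that
they always keep their order.

If $(\dagger)$ fails, take $i<j<l$ with $L_l$ below $L_j$ in $r\circ\psi$,
and put $\varphi=L_j\cup L_l$. Then $r(\varphi)=L_j$ and
$(r\circ\psi)(\varphi)=L_l$. Replacing $\psi$ by $D\cup\varphi$ refutes (C1).
Replacing it by $D\cup L_j$ refutes (C3) and (C4).

Suppose $(\dagger)$ holds. Under the hypothesis of each postulate,
$r(\varphi)$ meets $\psi$, and so lies in some $L_j$ with $j\geq i$. If
$j=i$, then $(r\circ\psi)(\varphi)=D\cap\varphi=r(\varphi)\cap\psi$. If
$j>i$, then $(r\circ\psi)(\varphi)=r(\varphi)$ by $(\dagger)$. The three
conclusions follow. Thus each postulate is equivalent to $(\dagger)$.

Assume $(\dagger)$ and let $k\geq2$. Revise $\bB$ by $B_1$. The list
$1\cdot0,\dots,1\cdot(k-1)$ begins with $1$ and contains $2,\dots,k-1$ in
increasing order. It therefore ends with $0$ or with $k-1$. The latter would
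give $1\cdot(k-1)=k-1$, which is impossible in a group. Hence
$1\cdot j\equiv j+1\pmod k$ for all $j$, and the law is addition.

Revising $\bB$ by a proposition $C\subsetneq B_0$ shows that $\pi$ lists
$1,\dots,k-1$ in increasing order. Suppose $0$ is neither first nor last.
Then $[\bB,C]$ has $B_1$ below $B_0\setminus C$ and $B_0\setminus C$ below
$B_{k-1}$. Its revision by $B_1$ puts $B_0$ last, contrary to $(\dagger)$.

Conversely, assume the stated condition. Let $r=[\bB,C]$ with
$C\subseteq B_0$, and let $D\subseteq B_a$. If $a\neq0$, the levels of $r$
above $D$ are $B_{a+1},\dots,B_{k-1}$, possibly followed by $B_0\setminus C$.
The ranking $[\bB,D]$ lists the cells other than $B_a$ in the order
$a+1,\dots,k-1,0,\dots,a-1$, so their order is kept. If $a=0$, both rankings
list $B_1,\dots,B_{k-1}$ in this order. The only other level of $r$ that can
lie above $D$ is $B_0\setminus C$, when $D\subseteq C\subsetneq B_0$, and
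then $B_0\setminus D$ takes its place.
\end{proof}

\subsection{U8.2, \Ks{9} and the inconsistent theory}
Two further postulates of~\cite{FL} compare the revisions of different
theories. For members $s,t,u$ of one family they read as follows.
\begin{quote}
\textbf{U8.2}\quad If $b(u)=b(s)\cup b(t)$, then
$u(\varphi)\subseteq s(\varphi)\cup t(\varphi)$.

\Ks{9}\quad If $\varphi$ is disjoint from $b(s)$ and $b(t)$, then
$s(\varphi)=t(\varphi)$.
\end{quote}

\begin{proposition}\label{pr:dist}
In an infinite language, consider the family of the rankings $[\bB,C]$, where
$\bB$ has $k$ cells. It satisfies \Ks{9} iff $k=1$. It satisfies
{\rm\textbf{U8.2}} iff $\pi_k$ lists $1,\dots,k-1$ in increasing order. In
that case there is a distance, not necessarily symmetric, such that each
$[\bB,C]$ orders the worlds by their distance from $C$.
\end{proposition}

So \textbf{U8.2} alone places these revisions within the distance semantics
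of~\cite{LMS}.

\begin{proof}
For $k=1$, both sides of the equation in \Ks{9} are $\varphi$. For $k\geq2$,
take propositions $C\subsetneq B_0$ and $C'\subsetneq B_1$, and put
$\varphi=W\setminus(C\cup C')$. Then $[\bB,C](\varphi)$ and
$[\bB,C'](\varphi)$ lie in the distinct cells $B_{\pi(0)}$ and
$B_{1\cdot\pi(0)}$.

Assume \textbf{U8.2}. Split $B_0$ into propositions $C$ and $C'$, and let
$\varphi=B_i\cup B_j$ with $0<i<j$. The ranking $\bB$ selects $B_i$ from
$\varphi$. Both $[\bB,C]$ and $[\bB,C']$ select the cell whose index comes
first in $\pi$. So $i$ comes before $j$.

Conversely, assume the condition on $\pi$. Put $d(x,x)=0$ and, for distinct
$x\in B_i$ and $y\in B_j$,
\[ d(x,y)=k+\pi^{-1}(i^{-1}\cdot j), \]
where $i^{-1}$ is the inverse in the group. The nonzero values lie between
$k$ and $2k$, so the triangle inequality holds. The distance from a piece
$C\subseteq B_i$ is $0$ on $C$ and $k+l$ on $B_{i\cdot\pi(l)}\setminus C$.
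This is the order $[\bB,C]$: by definition if $C\neq B_i$, and by the
condition on $\pi$ if $C=B_i$. Finally, a world of $\varphi$ nearest to
$C\cup C'$ is nearest to $C$ or to $C'$, which gives \textbf{U8.2}.
\end{proof}

Freund and Lehmann also allow revision by a contradiction. To model this, add
to the domain the pairs $(\bot,\rho)$, where $\rho$ is a ranking. Such a pair
has the inconsistent belief set, and its revision by a proposition $\varphi$
is a ranking with belief set $\rho(\varphi)$. Revision by $\emptyset$ always
yields such a pair. Neutrality and (Ret) keep their meaning.

\begin{proposition}\label{pr:bot}
In an infinite language, no transmutation on rankings extended in this way is
neutral and satisfies {\rm(Ret)}.
\end{proposition}
\begin{proof}
Its restriction to rankings and propositions would come from a scheme. Take
$\bB$, $P$ and $G$ as in the proof of Theorem~\ref{th:rep}, with $k\geq3$,
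and put $u=\bB\circ\emptyset=(\bot,\rho)$. Since $H_P$ fixes $\rho$, we have
$\rho(B_0)=B_0$, and $u\circ B_0=\bB$ by (Ret). For $g\in G$, the rankings
$\bB$ and $g\bB$ are reachable from each other, and hence so are $u$ and
$gu$. By (Ret), $gu=u$. As $G$ is transitive on $W$, the ranking $\rho$ is
flat. Then every automorphism that preserves $B_0$ fixes $u\circ B_0=\bB$,
which is false for $k\geq3$.
\end{proof}

\section{Arbitrary rational relations}\label{sec:all}
We return to consistent inputs, and admit relations that are not rankings. A
chain of nonempty closed sets $F_1\subset\dots\subset F_n=W$ is a system of
$n$ \emph{spheres}, in the sense of Grove~\cite{Gr}. It defines the relation
that sends $\varphi$ to the first nonempty set $F_i\cap\varphi$.

\begin{theorem}\label{th:no}
Let the language be infinite, and let a domain contain every relation defined
by a system of at most six spheres. Then no neutral transmutation on this
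domain satisfies {\rm(Ret)}. In particular, none is static.
\end{theorem}

Enlarging the domain gives a method more relations in which to store
information. The theorem shows that no enlargement helps.

\begin{proof}
Suppose there is such a transmutation, and work in the marked setting. Let
$Q$ have inner cells $A_1,A_2,A_3$ and outer cell $O$, and put
$R=O\setminus\{p,q\}$. We count in two ways the states with partition $Q$ and
belief set $A_1$.

A preorder satisfying conditions 1--3 for $Q$ has at most six levels and
closed initial segments, so its relation belongs to the domain. To specify
one with lowest level $A_1$, first order $A_2$, $A_3$ and $R$. For each
$j\in\{0,1,2\}$ there are two orders in which exactly $j$ of $A_2,A_3$ lie
below $R$. Strictly between $A_1$ and $R$ there are then $2j+1$ positions:
$j$ existing levels and $j+1$ gaps. The worlds $p$ and $q$ either take
different positions, or take the same gap in one of two orders. The total is
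\[
2\sum_{j=0}^{2}\bigl((2j+1)\,2j+2(j+1)\bigr)=2\,(2+10+26)=76 .
\]
By Corollary~\ref{co:count},
\[ 76=N(Q)+N(Q_{A_2})+N(Q_{A_3})+N(Q_O). \]

Any two ordered lists of equally many pairwise disjoint inputs are related by
an element of $H$. To see this, choose an input that strictly contains the
union of both lists. Map the members of the first list onto those of the
second, map remainder onto remainder within the chosen input, and fix
everything outside it.

Each of $Q_{A_2}$, $Q_{A_3}$ and $Q_O$ has two inner cells. The last three
terms of the sum are therefore equal.

There is also a $g\in H$ that permutes $A_1,A_2,A_3$ cyclically. It acts on
the families with frame $Q$, and $g^3\in H_Q$ acts trivially by
Theorem~\ref{th:frame}(b). Since $g$ maps the cell $O$ onto itself but is not
in $H_Q$, it fixes none of these families, by Theorem~\ref{th:frame}(c). So
they fall into orbits of size three, and $3$ divides $N(Q)$. It follows that
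$3$ divides $76$, a contradiction.
\end{proof}

\begin{corollary}
There is a neutral static transmutation on the class of all rational,
consistency-preserving relations iff the language is finite.
\end{corollary}
\begin{proof}
In a finite language all relations are rankings, and Theorem~\ref{th:rep}
applies. In an infinite language Theorem~\ref{th:no} applies.
\end{proof}

\section{Closing remarks}\label{sec:closing}
\subsection{The two viewpoints revisited}
For neutral methods, the incompatibility suggested by Freund and Lehmann is a
theorem on the class of all rational relations of an infinite language. It
is also a theorem on the rankings of such a language if contradictions may be
learned. By Proposition~\ref{pr:coding}, neutrality cannot simply be dropped
from the first of these results.

On rankings with consistent inputs the two viewpoints can be reconciled, even
together with (C1), (C3), (C4) and \textbf{U8.2}, the postulates whose
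derivation from \Ks{9} was offered in~\cite{FL} as evidence for \Ks{9}. The
reconciliation has a price. In an infinite language, an agent that is static,
follows a neutral transmutation and obeys (C1) must rotate its blocks. When
it gives up a whole block for the next one, the worlds it has just been
believing become the least plausible of all. A reader who finds this
unacceptable may take Theorems~\ref{th:rep} and~\ref{th:DP} as an argument
that a static agent needs some structure beyond its current relation.

\subsection{Open questions}
In a finite language a neutral method may use the sizes of the levels.
Theorem~\ref{th:parity} still determines the frames and the number of
families on each, but we have not classified the transmutations in that case.

Our proofs use all automorphisms of the language. We do not know whether
Theorem~\ref{th:no} remains true if invariance is required only under
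renamings of the variables. Nor do we know whether it holds on domains of
infinite well-ordered partitions into propositions.

\end{document}
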